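# Sharp Excess Risk Bounds for Softmax Models with Arbitrarily Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of labels affects maximum likelihood estimation in conditional log-linear models, such as multinomial logistic regression and conditional random fields. Suppose that features have norm at most $1$, the parameter has norm at most $B$, and each input has at most $K\ge3$ labels. We prove that the worst-case excess risk from $n$ samples, over all dimensions and distributions, is of order
$$\min\Big\{B,\ B\sqrt{\tfrac{\log K}{n}},\ \tfrac{B}{\sqrt n}+\tfrac{B^2}{n}\Big\}.$$
In particular, $O(B^2/\epsilon^2)$ samples suffice for any accuracy $\epsilon\le1$, even with infinitely many labels. Uniform convergence cannot give this result, because its label-free rate is $\min\{B,B^{3/2}/\sqrt n\}$ for $B\ge1$. Our proof bounds an offset Rademacher complexity by Gaussian smoothing at all scales simultaneously. It also gives the sharp rate for the structured hinge loss and for heavy-tailed features.

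## 1 Introduction

Softmax models are the standard way to predict one label among many. Examples include multinomial logistic regression, conditional random fields (Lafferty et al., 2001), and the output layer of a language model. When labels are sequences or trees, their number $K$ is exponential in the input length, so even a factor $\log K$ in a risk bound is substantial.

Collins (2004) asked whether norm-based guarantees for linear structured predictors must depend on $K$. Daniely and Shalev-Shwartz (2014) showed that they must for general minimizers of the empirical classification error. In practice one minimizes a convex loss, usually the negative log-likelihood or the structured hinge loss. To our knowledge, the question has remained open for these estimators. The best distribution-free upper bounds we know are of order $B/\sqrt n$ times a power of $\log(nK)$ (Lei et al., 2019; Mustafa et al., 2021). They have no matching lower bounds and say nothing when $K=\infty$.

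We answer the question for both losses, up to universal constants. The quantity of interest is the excess risk
$$\mathcal E(\hat\theta)=R(\hat\theta)-\min_{\|\theta\|\le B}R(\theta)$$
of an empirical risk minimizer (ERM) $\hat\theta$, where $R$ is the population risk.

Our starting point is the analysis of Transformers by Li et al. (2026). They bound the excess risk by the offset Rademacher complexity of a nonnegative excess-loss class, control this complexity without counting the tokens inside the softmax, and treat unbounded inputs by truncation. A log-linear model normalizes over labels just as an attention head normalizes over tokens, which suggests following the same three steps. The second step needs a new argument, since the covering numbers in our problem do depend on $K$. We make the following contributions.

- We prove that every ERM of a $G$-Lipschitz convex loss has expected excess risk $O(GB/\sqrt n+\omega(B^2/n))$. Here $\omega(s)$ is the largest expected increase of the loss under Gaussian parameter noise of variance $s$.
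- We deduce sharp rates in $(B,n,K)$ for the likelihood and hinge losses. For the likelihood, $K$ stops mattering once $n\ge B^2$. For the hinge loss, a factor $\sqrt{\log K}$ persists as $n$ grows. The lower bounds hold for every ERM, however ties are broken.
- We find the sharp label-free rate under a $q$-th moment condition on the features. Maximum likelihood has worst-case rate $n^{-1/2}$ exactly when $q\ge3$.

## 2 Related Work

Margin bounds for structured prediction were developed by Collins (2004), Taskar et al. (2003), McAllester (2007) and Cortes et al. (2016). For multiclass linear predictors of bounded Frobenius norm, vector contraction gives $O(B\sqrt{K/n})$ (Maurer, 2016). Lei et al. (2019) improved this to $O(B\log^{3/2}(nK)/\sqrt n)$ for losses that include ours, and Mustafa et al. (2021) extended their method to structured outputs. The closest label-free result we know is due to Chen et al. (2025). It bounds a tail probability of the likelihood ratio in well-specified autoregressive linear models. We bound the excess risk itself and allow arbitrary misspecification.

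For general convex Lipschitz losses, stochastic gradient descent and suitably regularized ERM attain $O(B/\sqrt n)$, while ERM can fail in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016). Related obstructions occur for vector-valued linear predictors (Magen and Shamir, 2023; Schliserman and Koren, 2025). Our lower bounds adapt the unseen-coordinate construction of Shalev-Shwartz et al., including their use of a small perturbation to select a bad minimizer. Carmon et al. (2024) showed that $\tilde O(d/\epsilon+1/\epsilon^2)$ samples suffice for ERM in dimension $d$. We borrow their use of the Bregman divergence.

Offset Rademacher complexity is due to Liang et al. (2015). The symmetrization we use follows Duan et al. (2023) and Li et al. (2026). Gaussian perturbation is classical in PAC-Bayes analysis (Langford and Shawe-Taylor, 2002), and Audibert and Bousquet (2007) combined PAC-Bayes bounds with chaining. Our new step gives each scale its own Rademacher signs and joins the scales through the Gaussian logarithmic Sobolev inequality. The parameter norm is then paid for only once.

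## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive universal constants whose values may change.

### 3.1 Log-Linear Models

Each input $x$ has a label set $\mathcal Y(x)$ with a finite nonzero base measure $\nu_x$, and features $\phi(x,y)\in\mathbb R^d$. We assume $|\mathcal Y(x)|\le K$, where $3\le K\le\infty$, and write $F(x)=\sup_y\|\phi(x,y)\|$. For $z=(x,y)$, the negative log-likelihood is
$$\ell_{\log}(\theta;z)=\log\int e^{\langle\theta,\phi(x,y')\rangle}\,\nu_x(dy')-\langle\theta,\phi(x,y)\rangle .$$
For finite label sets and a cost function $\Delta$, the structured hinge loss is
$$\ell_{\rm hinge}(\theta;z)=\max_{y'}\big\{\Delta(y,y')+\langle\theta,\phi(x,y')-\phi(x,y)\rangle\big\}.$$
The parameter set is $\Theta=\{\theta:\|\theta\|\le B\}$. Multinomial logistic regression is the case $\phi(x,y)=e_y\otimes x$, where $\|\theta\|$ is the Frobenius norm of the weight matrix.

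### 3.2 Excess Risk and Complexity Measures

Let $Z,Z_1,\dots,Z_n$ be i.i.d. with an arbitrary distribution. Put $R(\theta)=\mathbb E\,\ell(\theta;Z)$ and $R_n(\theta)=\frac1n\sum_i\ell(\theta;Z_i)$. Let $\theta^\star$ and $\hat\theta$ minimize $R$ and $R_n$ over $\Theta$.

**Assumption 3.1 (Convex Loss).** Each $\ell(\cdot;z)$ is convex on $\mathbb R^d$, and $\ell(\theta;Z)$ is integrable for every $\theta$.

This assumption is in force throughout. Subdifferentials then commute with expectation (Bertsekas, 1973). Hence there are measurable subgradients $v(z)\in\partial\ell(\theta^\star;z)$ with $\langle\mathbb Ev(Z),\theta-\theta^\star\rangle\ge0$ on $\Theta$. Put $\sigma^2=\mathbb E\|v(Z)\|^2$, and define the Bregman excess loss
$$D_z(\theta)=\ell(\theta;z)-\ell(\theta^\star;z)-\langle v(z),\theta-\theta^\star\rangle .$$
It is nonnegative on all of $\mathbb R^d$, even when the model is misspecified.

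**Definition 3.2 (Offset Rademacher Complexity).** For a family $D=(D_z)$ of nonnegative functions and independent uniform signs $\varepsilon_i$, let
$$\mathcal R_n^{\rm off}(D)=\mathbb E\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\Big(\varepsilon_iD_{Z_i}(\theta)-\tfrac12D_{Z_i}(\theta)\Big).$$

The usual penalty is proportional to $D^2/\sup D$, which is weak where $D$ is small. We keep a linear penalty and extract from it a separate quadratic penalty for each dyadic range of $D$.

**Definition 3.3 (Smoothing Modulus).** Let $P_sh(\theta)=\mathbb E\,h(\theta+\sqrt s\,g)$, where $g\sim N(0,I_d)$. The smoothing modulus of the loss is
$$\omega(s)=\sup_{\theta\in\mathbb R^d,\,z}\ \big(P_s\ell(\cdot;z)(\theta)-\ell(\theta;z)\big).$$

## 4 Excess Risk of Convex Empirical Risk Minimizers

We first reduce the excess risk to the offset complexity, and then bound that complexity without reference to the dimension. Proofs are in Appendix A.

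### 4.1 Reduction to the Offset Complexity

**Theorem 4.1.** For the Bregman excess loss $D$,
$$\mathbb E\sup_{\theta\in\Theta}\Big[\mathcal E(\theta)-3\big(R_n(\theta)-R_n(\theta^\star)\big)\Big]\le4\mathcal R_n^{\rm off}(D)+\frac{6\sigma B}{\sqrt n}.$$
In particular, the right side bounds $\mathbb E\,\mathcal E(\hat\theta)$ for every ERM.

### 4.2 Bounding the Offset Complexity

The following lemma replaces the covering argument. Its conclusion does not depend on the number of scales.

**Lemma 4.2 (Multiscale Smoothing).** Let $\eta>0$, $0<s_0\le\dots\le s_J$, and $\lambda_j=1/(2\eta s_j)$. Let $H_0,\dots,H_J$ be independent, uniformly bounded, measurable random functions on $\mathbb R^d$. Suppose that $\mathbb E\,e^{\lambda_jH_j(x)}\le1$ for all $j$ and $x$. Then
$$\mathbb E\sup_{\theta\in\mathbb R^d}\Big[\sum_{j=0}^JP_{s_j}H_j(\theta)-\eta\|\theta\|^2\Big]\le0 .$$

**Theorem 4.3.** Let $\tau>0$, and let $D_z:\mathbb R^d\to[0,\infty)$ be a measurable family.

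(a) Suppose that $D_z$ is $G(z)$-Lipschitz and $|P_sD_z-D_z|\le\tau s+b(z)$ everywhere, for all $s>0$. Then
$$\mathcal R_n^{\rm off}(D)\le C\Big(\frac{\tau B^2}{n}+\frac{\mathbb E\,G(Z)^2}{\tau}+\mathbb E\,b(Z)\Big).$$

(b) Suppose that $D_z$ is convex, is twice continuously differentiable, vanishes at some point of $\Theta$, and satisfies $\operatorname{tr}\nabla^2D_z\le\tau$. Then
$$\mathcal R_n^{\rm off}(D)\le \frac{C\tau B^2\log(en)}{n}.$$

**Corollary 4.4.** If every $\ell(\cdot;z)$ is $G$-Lipschitz, then every ERM satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big(\frac{GB}{\sqrt n}+\omega\Big(\frac{B^2}{n}\Big)\Big).$$

**Corollary 4.5 (Fast Rate).** Suppose that $\ell\ge0$ is twice continuously differentiable in $\theta$, with $\operatorname{tr}\nabla^2\ell\le\tau$. Then every ERM satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big(B\sqrt{\frac{\tau R(\theta^\star)}{n}}+\frac{\tau B^2\log(en)}{n}\Big).$$

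*Remark 4.6.* For smooth losses of scalar linear predictors, Srebro et al. (2010) obtained these two terms with factors $\log^{3/2}n$ and $\log^3n$. Corollary 4.5 improves both factors for convex losses. It also applies to $\ell_{\log}$ with counting measure and $F\le1$, with $\tau=1$ for every $K$.

The remaining logarithm is necessary. Take $\ell(\theta;z)=\theta_z^2/2$, with $z$ uniform on $d=\lceil2n/\log n\rceil$ coordinates. With probability tending to one, some coordinate $j$ is unobserved. Then $Be_j$ is an ERM with excess risk $B^2/(2d)$.

## 5 Norm- and Label-Dependent Excess Risk Bounds

We now return to log-linear models. Proofs are in Appendix B. We say that *the worst-case excess risk is of order $\psi$* if both of the following hold:

1. For every dimension, model and distribution allowed by the assumptions, every ERM satisfies $\mathbb E\,\mathcal E(\hat\theta)\le C\psi$.
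2. For some such instance, with finite label sets and counting measure, every ERM satisfies $\mathbb E\,\mathcal E(\hat\theta)\ge c\psi$.

**Lemma 5.1.** Both losses are $2F(x)$-Lipschitz and satisfy
$$0\le P_s\ell-\ell\le F(x)\sqrt{2s\log K}.$$
In addition, $\operatorname{tr}\nabla^2\ell_{\log}\le F(x)^2$ and $P_s\ell_{\log}-\ell_{\log}\le F(x)^2s/2$.

**Assumption 5.2 (Bounded Features).** $F(x)\le1$ for all $x$.

### 5.1 Likelihood and Hinge Losses

**Theorem 5.3 (Maximum Likelihood).** Under Assumption 5.2, for all $B>0$, $n\ge1$ and $3\le K\le\infty$, the worst-case excess risk for $\ell_{\log}$ is of order
$$\psi(B,n,K)=\min\Big\{B,\ B\sqrt{\frac{\log K}{n}},\ \frac B{\sqrt n}+\frac{B^2}{n}\Big\}.$$

**Theorem 5.4 (Structured Hinge Loss).** Under the same conditions, the worst-case excess risk for $\ell_{\rm hinge}$ is of order $B\min\{1,\sqrt{(\log K)/n}\}$.

For $n\ge B^2$, maximum likelihood therefore matches the $B/\sqrt n$ guarantee of stochastic gradient descent on every label space. For $n<B^2$, it can be worse by a factor of order $\min\{\sqrt n,\sqrt{\log K},B/\sqrt n\}$.

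*Remark 5.5.* Changing one observation changes the supremum in Theorem 4.1 by at most $24B/n$. By McDiarmid's inequality, both upper bounds hold with probability $1-\delta$ after adding $CB\sqrt{\log(1/\delta)/n}$. An optimization error $\epsilon$ adds at most $3\epsilon$. The bounds also hold for averages of these losses, such as the per-token loss of a softmax output layer, because averaging preserves the estimates of Lemma 5.1.

### 5.2 Comparison with Uniform Convergence

Define the centered uniform deviation
$$U_n=\mathbb E\sup_{\theta\in\Theta}\big|(R-R_n)(\theta)-(R-R_n)(0)\big| .$$

**Theorem 5.6.** Let $B\ge1$ and $\ell=\ell_{\log}$. The supremum of $U_n$ over all instances satisfying Assumption 5.2, with no restriction on $K$, is within universal constant factors of $\min\{B,B^{3/2}/\sqrt n\}$.

Thus, for small $\epsilon$, uniform convergence needs $B^3/\epsilon^2$ samples in the worst case, while maximum likelihood needs $B^2/\epsilon^2$. The offset is what saves the factor $B$.

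## 6 Excess Risk Bounds with Unbounded Features

We now drop Assumption 5.2 and truncate according to the size of $F(X)$. Truncation occurs only in the analysis, so the estimator is unchanged. Proofs are in Appendix C.

**Theorem 6.1.** Suppose that $\mathbb E\,F(X)^2\le1$. For both losses, every ERM satisfies $\mathbb E\,\mathcal E(\hat\theta)\le CB\sqrt{(\log K)/n}$. For $\ell_{\log}$ and every $M>0$, it also satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big(\frac B{\sqrt n}+\frac{M^2B^2}{n}+B\,\mathbb E\big[F(X)\mathbf 1\{F(X)>M\}\big]\Big).$$

### 6.1 Sub-Gaussian Features

**Corollary 6.2.** If $\mathbb E\,e^{F(X)^2}\le2$, then on every label space the maximum likelihood estimator satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Big(\frac B{\sqrt n}+\frac{B^2\log(e+n/B)}{n}\Big).$$

### 6.2 Heavy-Tailed Features

**Theorem 6.3.** Let $q\ge2$, assume $\mathbb E\,F(X)^q\le1$, and place no restriction on $K$. For all $B>0$ and $n\ge1$, the worst-case excess risk for $\ell_{\log}$ is of order
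$$\min\Big\{B,\ \frac B{\sqrt n}+B\Big(\frac Bn\Big)^{\frac{q-1}{q+1}}\Big\}.$$

*Remark 6.4.* For fixed $B$ and fixed finite $K$, two moments give the rate $n^{-1/2}$. With unrestricted labels, two moments give only $n^{-1/3}$, and the rate $n^{-1/2}$ requires three.

## 7 Conclusion

We found the worst-case excess risk of maximum likelihood and of hinge-loss minimization in norm-bounded linear structured prediction, up to universal constants. Both upper bounds come from one estimate of the offset Rademacher complexity in terms of Gaussian smoothing.

Two questions remain. Our lower bounds use misspecified distributions, and we have not determined the sharp rate for well-specified models. Also, Theorem 4.3(a) does not require convexity but Theorem 4.1 does, so learned feature maps would need a different reduction.

## A Proofs in Section 4

Write $\gamma_s=N(0,sI_d)$. We use three standard facts. The first two are in Boucheron et al. (2013).

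**(F1)** If $h$ is $G$-Lipschitz, then $W=h(\theta+\sqrt s\,g)-P_sh(\theta)$ satisfies $\mathbb EW^2\le G^2s$ and $\mathbb P(\pm W>r)\le e^{-r^2/(2G^2s)}$. Integrating the tail gives $\mathbb EW^4\le16G^4s^2$.

**(F2)** For probability measures $\mu,\gamma$ and $\mu$-integrable $h$,
$$\int h\,d\mu-\mathrm{KL}(\mu\|\gamma)\le\log\int e^h\,d\gamma.$$
For bounded $h$, the supremum of the left side over $\mu$ equals the right side.

**(F3)** For $0<s\le s'$,
$$s'\,\mathrm{KL}(\mu*\gamma_{s'-s}\,\|\,\gamma_{s'})\le s\,\mathrm{KL}(\mu\|\gamma_s).$$
After rescaling, this says that the Ornstein–Uhlenbeck semigroup contracts relative entropy by the factor $e^{-2t}=s/s'$. It is equivalent to the Gaussian logarithmic Sobolev inequality (Gross, 1975; Bakry et al., 2014, Section 5.2).

### A.1 Proof of Theorem 4.1

Write $\bar D(\theta)=\mathbb ED_Z(\theta)$ and $\hat D(\theta)=\frac1n\sum_iD_{Z_i}(\theta)$. Put
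$$a(\theta)=\langle\mathbb Ev(Z),\theta-\theta^\star\rangle\ge0,\qquad \xi=\Big\|\mathbb Ev(Z)-\frac1n\sum_iv(Z_i)\Big\| .$$
On $\Theta$ we have $\mathcal E=\bar D+a$ and $R_n-R_n(\theta^\star)\ge\hat D+a-2B\xi$. Therefore
$$\mathcal E-3\big(R_n-R_n(\theta^\star)\big)\le\bar D-3\hat D+6B\xi ,$$
and $\mathbb E\xi\le\sigma/\sqrt n$.

Let $D_i=D_{Z_i}$, and let $D_i'$ be independent copies. By Jensen's inequality and exchangeability,
$$\begin{aligned}
\mathbb E\sup_\Theta(\bar D-3\hat D)&\le\mathbb E\sup_\Theta\frac1n\sum_i\big[2(D_i'-D_i)-(D_i'+D_i)\big]\\
&=\mathbb E\sup_\Theta\frac1n\sum_i\big[(2\varepsilon_i-1)D_i'+(-2\varepsilon_i-1)D_i\big]\le4\mathcal R_n^{\rm off}(D).\qquad\square
\end{aligned}$$

### A.2 Proof of Lemma 4.2

For bounded $h$, define, using (F2),
$$\Phi_j(h)=\frac1{\lambda_j}\log\int e^{\lambda_jh}\,d\gamma_{s_j}=\sup_\mu\Big[\int h\,d\mu-2\eta s_j\,\mathrm{KL}(\mu\|\gamma_{s_j})\Big].$$
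These functionals have three properties.

1. Taking $\mu=N(\theta,s_0I_d)$ gives $P_{s_0}h(\theta)-\eta\|\theta\|^2\le\Phi_0(h)$.
2. Since $\int P_th\,d\mu=\int h\,d(\mu*\gamma_t)$, fact (F3) gives $\Phi_j(P_{s_{j+1}-s_j}h)\le\Phi_{j+1}(h)$.
3. For deterministic $h$, Jensen's inequality and the hypothesis on $H_j$ give $\mathbb E\,\Phi_j(H_j+h)\le\Phi_j(h)$.

Put $T_J=H_J$ and $T_j=H_j+P_{s_{j+1}-s_j}T_{j+1}$. Then $P_{s_0}T_0=\sum_jP_{s_j}H_j$. By property 1, the expectation in the lemma is at most $\mathbb E\,\Phi_0(T_0)$.

The function $H_j$ is independent of $T_{j+1}$. Properties 3 and 2 therefore give
$$\mathbb E\,\Phi_j(T_j)\le\mathbb E\,\Phi_j(P_{s_{j+1}-s_j}T_{j+1})\le\mathbb E\,\Phi_{j+1}(T_{j+1}).$$
Finally, $\mathbb E\,\Phi_J(H_J)\le\Phi_J(0)=0$. $\square$

### A.3 Proof of Theorem 4.3

Fix the sample and write $D_i=D_{Z_i}$. Choose $T>0$ such that $D_i\le2T$ on $\Theta$ for every $i$. For an integer $J$ and a parameter $\kappa>0$, set
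$$t_j=2^{j-J}T,\qquad s_j=t_j/\kappa,\qquad u_j(x)=\min\{(x-t_j)_+,t_j\},\qquad0\le j\le J.$$
Write $u_{ij}=u_j\circ D_i$. For $0\le x\le2T$ we have $x=\min\{x,t_0\}+\sum_ju_j(x)$.

**Step 1: Independent signs for the layers.** Let $x'\le x$, and put $w_j=u_j(x)-u_j(x')\ge0$. If $w\ne0$, let $k$ be the largest index with $w_k>0$. If some $w_j$ with $j\le k-2$ is positive, then $w_{k-1}=t_{k-1}\ge\sum_{j\le k-2}w_j$. In all cases, with $w_{-1}=0$,
$$\sum_jw_j\le w_k+2w_{k-1}\le\sqrt5\,\|w\|\le4\,\mathbb E\Big|\sum_j\varepsilon_{ij}w_j\Big| .$$
Here the $\varepsilon_{ij}$ are independent signs, and the last step is Khintchine's inequality with constant $\sqrt2$.

We now use the contraction argument of Maurer (2016). Put $S_i=\sum_ju_{ij}$ and $V_i=4\sum_j\varepsilon_{ij}u_{ij}$. For every bounded function $A$ on $\Theta$,
$$\begin{aligned}
\mathbb E\sup_\Theta(\varepsilon_iS_i+A)&=\tfrac12\sup_{\theta,\theta'}\big[S_i(\theta)-S_i(\theta')+A(\theta)+A(\theta')\big]\\
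&\le\tfrac12\,\mathbb E\sup_{\theta,\theta'}\big[|V_i(\theta)-V_i(\theta')|+A(\theta)+A(\theta')\big]=\mathbb E\sup_\Theta(V_i+A).
\end{aligned}$$
The last equality uses the symmetry in $(\theta,\theta')$ and the symmetry of the signs. Applying this for each $i$ in turn gives
$$\mathbb E_\varepsilon\sup_\Theta\sum_i(\varepsilon_i-\tfrac12)D_i\le nt_0+\mathbb E_\varepsilon\sup_\Theta\sum_i\big(V_i-\tfrac12D_i\big).\tag{1}$$

**Step 2: A quadratic offset on each layer.** Take $\eta=16\kappa$, so that $\lambda_j=1/(32t_j)$. Define the independent random functions
$$H_j=\sum_i\Big(4\varepsilon_{ij}u_{ij}-\frac{u_{ij}^2}{4t_j}\Big).$$
Since $1/(4t_j)=8\lambda_j$ and $\cosh y\le e^{y^2/2}$, we have $\mathbb E\,e^{\lambda_jH_j(x)}\le1$. Since $0\le u_{ij}\le t_j$, we also have $H_j\ge\sum_i(4\varepsilon_{ij}-\frac14)u_{ij}$. Lemma 4.2 yields
$$\mathbb E_\varepsilon\sup_\Theta\sum_{i,j}(4\varepsilon_{ij}-\tfrac14)P_{s_j}u_{ij}\le16\kappa B^2.\tag{2}$$

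Let $E_i=\sum_j|P_{s_j}u_{ij}-u_{ij}|$ be the total smoothing error. Using $S_i\le D_i$, we get
$$V_i-\tfrac12D_i\le\sum_j(4\varepsilon_{ij}-\tfrac14)P_{s_j}u_{ij}+5E_i-\tfrac14D_i .$$
Suppose that there are numbers $a_i$, independent of $J$, such that
$$E_i\le D_i/20+a_i\quad\text{on }\Theta.\tag{3}$$
Combining (1) and (2) and letting $J\to\infty$ then gives
$$\mathbb E_\varepsilon\sup_\Theta\sum_i(\varepsilon_i-\tfrac12)D_i\le16\kappa B^2+5\sum_ia_i.\tag{4}$$

It remains to prove (3). Fix $i$ and $\theta\in\Theta$. Put $x=D_i(\theta)$ and $\delta_j=|D_i(\theta+\sqrt{s_j}\,g)-x|$. The $j$-th term of $E_i(\theta)$ is at most $\min\{t_j,\mathbb E\delta_j\}$.

**Step 3: Part (a).** Take $\kappa=\Lambda\tau$ with $\Lambda=240$, and put $\rho=b(Z_i)+G(Z_i)^2/\tau$. By hypothesis,
$$\delta_j\le t_j/\Lambda+\rho+|W_j|,$$
where $W_j$ is as in (F1) and $G(Z_i)^2s_j\le\rho t_j/\Lambda$. Split the layers into three groups.

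- Layers with $t_j<\Lambda\rho$ contribute at most $2\Lambda\rho$ in total.
- If $\Lambda\rho\le t_j<2x$, then $\mathbb E\delta_j\le3t_j/\Lambda$. These layers contribute at most $12x/\Lambda=x/20$.
- If $t_j\ge\max\{\Lambda\rho,2x\}$, then $u_j(x)=0$, and the $j$-th term is at most
$$\mathbb E(\delta_j-t_j/2)_+\le\mathbb E(|W_j|-t_j/4)_+\le\frac{64\,\mathbb EW_j^4}{t_j^3}\le\frac{1024\rho^2}{\Lambda^2t_j}.$$
These terms sum to at most $\rho$.

So (3) holds with $a_i=481\rho$. Averaging (4) over the sample proves (a).

**Step 4: Part (b).** The function $D_i$ is nonnegative and has a $\tau$-Lipschitz gradient. Hence $\|\nabla D_i\|^2\le2\tau D_i$, and $\sqrt{D_i}$ is $\sqrt{\tau/2}$-Lipschitz. Since $D_i$ vanishes somewhere in $\Theta$, we may take $T=\tau B^2$. Let $\kappa=\Lambda\tau$ with $\Lambda=10^5+16\log n$.

Put $Y_j=D_i(\theta+\sqrt{s_j}\,g)^{1/2}$. The heat equation
$$P_sh-h=\tfrac12\int_0^sP_t(\operatorname{tr}\nabla^2h)\,dt\tag{5}$$
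gives $x\le\mathbb EY_j^2\le x+\tau s_j/2$. Also $\operatorname{Var}Y_j\le\tau s_j/2$ by (F1). It follows that $|(\mathbb EY_j)^2-x|\le\tau s_j/2$, and so $\mathbb E(Y_j-\sqrt x)^2\le\tau s_j=t_j/\Lambda$. Therefore
$$\mathbb E\delta_j\le t_j/\Lambda+2\sqrt{xt_j/\Lambda}.$$
Summing over $t_j<2x$ gives at most $14x/\sqrt\Lambda\le x/20$.

If $t_j\ge2x$, then $\mathbb EY_j\le\frac34\sqrt{t_j}$. By (F1), the $j$-th term is at most $t_j\,\mathbb P(Y_j>\sqrt{t_j})\le t_je^{-\Lambda/16}$. These terms sum to at most $2\tau B^2/n$. Thus (3) holds with $a_i=2\tau B^2/n$, and (4) proves (b). $\square$

### A.4 Proofs of Corollaries 4.4 and 4.5

The functions $D_z$ and $\ell(\cdot;z)$ differ by an affine function, so $P_sD_z-D_z=P_s\ell-\ell$.

For Corollary 4.4, note that $D_z$ is $2G$-Lipschitz and $\sigma\le G$. The modulus $\omega$ is nondecreasing by convexity and subadditive by the semigroup property. With $s_*=B^2/n$, this gives $\omega(s)\le(1+s/s_*)\,\omega(s_*)$. Apply Theorems 4.1 and 4.3(a) with
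$$b=\omega(s_*),\qquad\tau=\big(\omega(s_*)+G\sqrt{s_*}\big)/s_*.$$

For Corollary 4.5, nonnegativity and smoothness give $\|\nabla\ell\|^2\le2\tau\ell$, so $\sigma^2\le2\tau R(\theta^\star)$. Apply Theorems 4.1 and 4.3(b). $\square$

## B Proofs in Section 5

### B.1 Proof of Lemma 5.1 and the Upper Bounds

Subgradients of either loss are averages of vectors $\phi(x,y')-\phi(x,y)$, which gives the Lipschitz bound. Convexity gives $P_s\ell\ge\ell$. Both losses satisfy
$$\ell(\theta+w;z)\le\ell(\theta;z)+\sup_{y'}\langle w,\phi(x,y')\rangle-\langle w,\phi(x,y)\rangle .$$
For $w=\sqrt s\,g$, the supremum has expectation at most $F(x)\sqrt{2s\log K}$, and the last term has expectation zero.

The Hessian of $\ell_{\log}$ is the covariance of $\phi(x,\cdot)$ under the model. Its trace is at most $F(x)^2$, and (5) completes the proof of the lemma.

Under Assumption 5.2, we thus have $\omega(s)\le\sqrt{2s\log K}$ for both losses and $\omega(s)\le s/2$ for $\ell_{\log}$. Corollary 4.4 and the trivial bound $\mathcal E\le4B$ give the upper bounds in Theorems 5.3 and 5.4. $\square$

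### B.2 A Family of Hard Instances

Fix integers $m\ge1$ and $r\ge2$, and index coordinates by $[m]\times[r]$. An input $x$ is a set containing one uniformly random coordinate from each group $\{a\}\times[r]$, independently across groups.

Fix $M\ge1$, a unit vector $w$ with positive entries, and $0<\delta<\min\{1,1/B\}$. Each input has $2m+1$ labels. The observed label always has feature $\delta w$. The other labels have features $\pm Me_j$ for $j\in x$. We use counting measure and the zero-one cost. The two losses are then
$$\ell^\delta(\theta;x)=\log\Big(1+e^{-\delta\langle w,\theta\rangle}\sum_{j\in x}2\cosh(M\theta_j)\Big)$$
and
$$\ell^\delta(\theta;x)=1+M\max_{j\in x}|\theta_j|-\delta\langle w,\theta\rangle .$$
We define $\ell^0$ by the same formulas and write $R^\delta$ for the population risk. Let $U$ be the set of coordinates that occur in no sample input, and let $w_U$ be $w$ with its entries outside $U$ set to zero.

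**Lemma B.1.** Fix a nonempty sample with $U\ne\emptyset$. For either loss, all ERMs converge to $\theta_U=Bw_U/\|w_U\|$ as $\delta\downarrow0$.

*Proof.* Let $h(t)=\log(1+2me^{-t})$ for the likelihood and $h(t)=1-t$ for the hinge loss. Then $\ell^\delta(\theta;x)\ge h(\delta\langle w,\theta\rangle)$, with equality exactly when $\theta$ vanishes on $x$. Equality holds at $\theta_U$ on the whole sample, and $h$ is strictly decreasing. So every ERM satisfies $\langle w,\hat\theta\rangle\ge\langle w,\theta_U\rangle$.

The losses $\ell^\delta$ converge to $\ell^0$ uniformly on $\Theta$. Every limit point of ERMs therefore minimizes the empirical risk of $\ell^0$, and hence is supported on $U$. It has norm at most $B$, and its inner product with $w$ is at least $B\|w_U\|$. By the equality case of Cauchy–Schwarz, it equals $\theta_U$. $\square$

There are finitely many possible samples, and $\mathcal E(\hat\theta)\ge\max\{0,R^\delta(\hat\theta)-R^\delta(0)\}$. Consequently,
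$$\liminf_{\delta\downarrow0}\ \mathbb E\min_{\hat\theta\text{ an ERM}}\mathcal E(\hat\theta)\ge\mathbb E\big[\mathbf 1\{U\ne\emptyset\}\big(R^0(\theta_U)-R^0(0)\big)\big].\tag{6}$$
It suffices to bound the right side from below and then fix $\delta$ small. The difference $\ell^0(\theta;x)-\ell^0(0;x)$ is always nonnegative. For every $j\in x$, it satisfies
$$\ell^0(\theta;x)-\ell^0(0;x)\ge\begin{cases}M|\theta_j|-\log(2m+1)&\text{for the likelihood},\\ M|\theta_j|&\text{for the hinge loss}.\end{cases}\tag{7}$$

### B.3 Lower Bounds in Theorems 5.3 and 5.4

Take $M=1$, and let $w$ have equal entries. For an integer $r\ge\max\{32,8n/\log K\}$, put $m=\lfloor(1-1/r)^{-n}\rfloor$. Then $1\le m\le e^{2n/r}\le K^{1/4}$. As $m$ is an integer and $K\ge3$, this gives $2m+1\le K$.

The mean $\mu=\mathbb E|U|=mr(1-1/r)^n$ lies in $[r/2,r]$. The events that individual coordinates are unseen are independent across groups and negatively correlated within a group. Hence $\operatorname{Var}|U|\le\mu$. By Chebyshev's inequality, $r/4\le|U|\le3r/2$ with probability at least $3/4$.

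On this event, each nonzero entry of $\theta_U$ is at least $0.8B/\sqrt r$. A fresh input meets $U$ with probability at least $1-e^{-|U|/r}\ge1/5$.

**Hinge loss.** Take $r=\lceil\max\{32,8n/\log K\}\rceil$. By (6) and (7), the expected excess risk is at least $cB/\sqrt r$. This proves Theorem 5.4.

**Likelihood, large risk.** Let $\psi_1=\min\{B,\,B\sqrt{(\log K)/n},\,B^2/n\}$, and suppose that $\psi_1\ge100$. Then $n<B^2$, so $\psi\le2\psi_1$. Take
$$r=\big\lceil\max\{32,\ 8n/\log K,\ 144n^2/B^2\}\big\rceil .$$
We have $B/\sqrt r\ge\psi_1/17$, and
$$\log(2m+1)\le\log3+\frac{2n}r\le\Big(\frac15+\frac16\Big)\frac B{\sqrt r}.$$
By (6) and (7), the expected excess risk is at least $cB/\sqrt r\ge c\psi$.

**Likelihood, small risk.** Suppose that $\psi_1<100$, and put $\alpha=\min\{1,B/\sqrt n\}$. If $n\ge B^2$, then $\psi\le2\alpha$. Otherwise $\psi\le2\psi_1\le200\alpha$. So a lower bound $c\alpha$ suffices.

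Let $x$ be uniform on $[d]$, with $d=64n$. Give the observed label the feature $e_x$, and give one other label the feature $0$. The loss is $h(\theta_x)$, where $h(t)=\log(1+e^{-t})$.

Every ERM vanishes on the unseen coordinates. Otherwise, setting them to zero would leave room to increase a seen coordinate and lower the empirical risk. Thus $\hat\theta$ has at most $n$ nonzero entries. Since $h(0)-h(t)\le\min\{1,|t|\}$,
$$R(0)-R(\hat\theta)\le\min\{n,B\sqrt n\}/d=\alpha/64 .$$
On the other hand, $h(0)-h(t)\ge\min\{t,1\}/4$ for $t\ge0$. The vector with all entries equal to $B/\sqrt d$ therefore improves on $R(0)$ by at least $\alpha/32$. Hence $\mathcal E(\hat\theta)\ge\alpha/64$. $\square$

### B.4 Proof of Theorem 5.6

**Upper bound.** Suppose that functions $k_1,\dots,k_n$ satisfy $P_s(k_i^2)\le a^2$ on $\Theta$. Apply (F2) with $\mu=N(\theta,sI_d)$, $\gamma=\gamma_s$ and the function $\sum_i(\lambda\varepsilon_ik_i-\lambda^2k_i^2/2)$. Taking expectations and using Jensen's inequality gives
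$$\mathbb E_\varepsilon\sup_\Theta\sum_i\varepsilon_iP_sk_i\le\inf_{\lambda>0}\Big(\frac{B^2}{2s\lambda}+\frac{\lambda na^2}2\Big)=aB\sqrt{n/s}.\tag{8}$$

Let $h_i=\ell(\cdot;Z_i)-\ell(0;Z_i)$. By Lemma 5.1 and (F1), on $\Theta$ we have
$$P_B(h_i^2)\le(2B+B/2)^2+4B\le16B^2 .$$
By (5), $h_i=P_Bh_i-\frac12\int_0^BP_s(\operatorname{tr}\nabla^2h_i)\,ds$, where $0\le\operatorname{tr}\nabla^2h_i\le1$. Applying (8) to each term yields
$$\mathbb E_\varepsilon\sup_\Theta\sum_i\varepsilon_ih_i\le4B^2\sqrt{n/B}+\frac12\int_0^BB\sqrt{n/s}\,ds=5B^{3/2}\sqrt n .$$
Since $h_i(0)=0$, symmetrization gives $U_n\le20B^{3/2}/\sqrt n$. Trivially, $U_n\le4B$.

**Lower bound.** Let $k=\max\{2,\lceil B/2\rceil\}$, and index coordinates by subsets $S\subseteq[k]$. Let $x$ be uniform on $[k]$. The observed label has feature $0$, and the other labels have features $e_S$ for $S\ni x$. Then
$$\ell(Be_S;x)-\ell(0;x)=A\,\mathbf 1\{x\in S\},\qquad A=\log\frac{2^{k-1}+e^B}{2^{k-1}+1}\ge\frac B3 .$$
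The last inequality follows from Jensen's inequality when $k=2$, and from $A\ge B-k\log2$ otherwise.

Let $N_x$ count the occurrences of $x$ in the sample. Choosing $S=\{x:N_x<n/k\}$ gives
$$U_n\ge\frac{Ak}{2n}\,\mathbb E|N_1-n/k|.$$
The variable $N_1$ has variance $V\in[n/(2k),n/k]$ and fourth central moment at most $V+3V^2$. Hölder's inequality gives $\mathbb E|N_1-n/k|\ge V/\sqrt{1+3V}$. Hence $U_n\ge cB\min\{1,\sqrt{k/n}\}$, and $k\ge B/2$. $\square$

## C Proofs in Section 6

### C.1 Proofs of Theorem 6.1 and Corollary 6.2

Here $\sigma\le2$, the function $D_z$ is $4F(x)$-Lipschitz, and $D_z\le8BF(x)$ on $\Theta$.

By Lemma 5.1, for every $\tau>0$,
$$0\le P_sD_z-D_z\le\tau s+\frac{F(x)^2\log K}{2\tau}.$$
Theorems 4.1 and 4.3(a), with $\tau=\sqrt{n\log K}/B$, prove the first claim.

For the second claim, put $\tilde D_z=D_z\mathbf 1\{F(x)\le M\}$. Then
$$\mathcal R_n^{\rm off}(D)\le\mathcal R_n^{\rm off}(\tilde D)+4B\,\mathbb E\big[F\mathbf 1\{F>M\}\big].$$
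By Lemma 5.1, Theorem 4.3(a) applies to $\tilde D$ with $b=0$ and $\tau=M^2+\sqrt n/B$. Theorem 4.1 finishes the proof.

In Corollary 6.2, we have $\mathbb EF^2\le1$. The Cauchy–Schwarz and Markov inequalities give $\mathbb E[F\mathbf 1\{F>M\}]\le\sqrt2\,e^{-M^2/2}$. Take $M^2=2\log(e+n/B)$. $\square$

### C.2 Proof of Theorem 6.3

**Upper bound.** We have $\mathbb E[F\mathbf 1\{F>M\}]\le M^{1-q}$. Apply Theorem 6.1 with $M=(n/B)^{1/(q+1)}$, and combine the result with $\mathcal E\le4B$.

**Lower bound.** Theorem 5.3 already gives the lower bound $cB/\sqrt n$. Put
$$p=\min\Big\{1,\Big(\frac B{20n}\Big)^{q/(q+1)}\Big\},\qquad M=p^{-1/q},$$
so that $20pn\le BM$. It remains to prove a lower bound of order $pBM=Bp^{1-1/q}$. If $pn<1$, this quantity is at most $B/\sqrt n$, because $q\ge2$. So assume that $pn\ge1$.

Use the instance of Appendix B.2 with this $M$ and with
$$r=2,\qquad k=\lceil4pn\rceil,\qquad m=2^k,\qquad w_{(a,j)}\propto2^{-a}.$$
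Draw each example from this instance with probability $p$. Otherwise, draw an example with a single label of feature $0$, whose loss is identically zero. Then $\mathbb EF^q=pM^q=1$.

Let $N$ be the number of nontrivial examples in the sample. Lemma B.1 and the argument for (6) apply on the event $N\ge1$. We have $1\le N\le k$ with probability at least $1-e^{-1}-1/4>1/3$.

Given such an $N$, each group contains at most one unseen coordinate. It contains one with probability $2^{1-N}$, independently across groups. Thus $U\ne\emptyset$ with conditional probability at least $1-e^{-2}$. In that case, the geometric decay of $w$ makes the largest entry of $\theta_U$ at least $\sqrt3B/2\ge3B/4$.

A fresh example is nontrivial and contains this coordinate with probability $p/2$. Moreover,
$$\log(2m+1)\le(k+2)\log2\le5pn\le BM/4 .$$
By (7), $R^0(\theta_U)-R^0(0)\ge pBM/4$ with probability at least $1/4$. Fixing $\delta$ sufficiently small completes the proof. $\square$
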